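\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\un}{\mathcal U(n)}
\newcommand{\com}{\mathfrak C^{d,H}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the limit law for\\ random commuting Hermitian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
McCarthy found the limiting distribution of the joint eigenvalues of $d$
commuting Hermitian matrices chosen with a Gaussian weight. We give a short,
self-contained proof of his theorem for every $d$. It uses no special functions
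and no theory of equilibrium measures. The concentration on a sphere for
$d\ge4$ comes from Newton's shell theorem and Jensen's inequality, and the
convergence, which holds almost surely, comes from completing a square.

\smallskip\noindent\emph{AMS Subject Class:} 60B20, 15B52.
\end{abstract}

\section{Introduction}

\subsection{Overview}

The joint eigenvalues of $d$ commuting Hermitian $n$-by-$n$ matrices are $n$
points in $\R^d$. McCarthy \cite{mc} proved that, for a Gaussian weight, the
rescaled eigenvalues have an explicit limiting distribution. It fills a ball if
$d\le3$ and is uniform on a sphere if $d\ge4$. His proof computes the joint
density of the eigenvalues, extends Johansson's large deviation argument
\cite{jo} to $\R^d$, and then quotes the solution of an energy problem by
Chafa\"\i, Saff and Womersley \cite{csw22,csw23}.

In this note we prove the whole theorem directly, including the identification
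of the limit. We do not treat the non-Hermitian results of \cite{mc}.

\subsection{What is the model?}

Let $\com$ be the set of commuting $d$-tuples $X=(X^1,\dots,X^d)$ of Hermitian
$n$-by-$n$ matrices, with the metric given by $\|X\|_F^2=\sum_r\tr[(X^r)^2]$.
Its dimension is $N=n^2+(d-1)n$, as we shall see, and $dX$ denotes
$N$-dimensional Hausdorff measure on it. Every $X\in\com$ equals
$UD_\lambda U^*$, where $U$ is in the unitary group $\un$,
$\lambda=(\lambda_1,\dots,\lambda_n)\in(\R^d)^n$ lists the joint eigenvalues,
and $D_\lambda^r=\mathrm{diag}(\lambda_1^r,\dots,\lambda_n^r)$. For a function
$\phi$ on $\R^d$ we have $\tr\phi(X)=\sum_j\phi(\lambda_j)$.

Fix $d\ge1$ and $\alpha,\gamma>0$, and put $Q(x)=\gamma|x|^\alpha$. Let $X_n$ be
a random element of $\com$ with law proportional to $e^{-\tr Q(X)}dX$, and let
\[
L_n=\frac1n\sum_{j=1}^n\delta_{y_j},\qquad y_j=n^{-1/\alpha}\lambda_j .
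\]
The Gaussian weight $e^{-\gamma\|X\|_F^2}$ is the case $\alpha=2$. Almost sure
statements refer to any probability space on which all the $X_n$ are defined.

\subsection{Why is the proof simpler?}

\begin{enumerate}
\item The limit is identified by calculus. For $d\ge5$, the earlier proofs that
we know \cite{csw23,fm,cmsvw} analyze hypergeometric functions. We need only the
inequality $\E|x-Y|^{-2}\le1$, for $Y$ uniform on the unit sphere. Newton's
theorem gives this with exponent $d-2$ in place of $2$, which is enough when
$d\ge4$. The cases $d=2,3$ are averages of the case $d=1$.

\item The convergence comes from one pointwise bound on the joint density. There
is no tightness argument or passage to subsequences of measures. In the Gaussian
case we never need to know that the energy has a minimizer, or that it is
unique.

\item The joint density comes from one application of the area formula. This
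replaces the dimension count for repeated eigenvalues, the description of the
tangent space, and the eigenvalue perturbation bound in \cite{mc}.
\end{enumerate}

Most of the individual devices have been used before. Section~\ref{secknown} says
where they come from.

\section{Main results}

We begin with the Ginibre formula of \cite[Thm.~4.5]{mc}. Write
$\Delta(\lambda)=\prod_{i<j}|\lambda_i-\lambda_j|^2$.

\begin{theorem}\label{thmgin}
Let $w$ be a unitarily invariant Borel probability density on $\com$. If $X$ has
law $w(X)\,dX$, then its joint eigenvalues, in uniformly random order, have
density
\[
\frac{\beta_n}{n!}\,w(D_\lambda)\,\Delta(\lambda),
\]
where $\beta_n$ is the volume of $\un/\T^n$ and $\T^n$ is the group of diagonal
unitaries.
\end{theorem}

The factor $1/n!$ is absent if the eigenvalues are left unordered.

To describe the Gaussian limit, put
\[
m=\max(d,4),\qquad k=\min(d,4),\qquad R=\sqrt{2/(k\gamma)} .
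\]
Let $Y$ consist of the first $d$ coordinates of a uniform point on the unit
sphere of $\R^m$, and let $\mu_d$ be the law of $RY$. For $j<m$, the first $j$
coordinates of such a point have density proportional to
$(1-|x|^2)^{(m-j-2)/2}$ on the unit ball of $\R^j$. So $\mu_d$ is the following
measure on $\{|x|\le R\}$, where $dx$ is Lebesgue measure on $\R^d$:
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{lll}
\frac{2}{\pi R^2}\sqrt{R^2-x^2}\,dx, & R=\sqrt{2/\gamma}, & d=1;\\
\frac{1}{\pi R^2}\,dx, & R=\sqrt{1/\gamma}, & d=2;\\
\frac{1}{\pi^2R^2}\,(R^2-|x|^2)^{-1/2}\,dx, & R=\sqrt{2/(3\gamma)},\quad & d=3;\\
\text{normalized area on }\{|x|=R\},\quad & R=\sqrt{1/(2\gamma)}, & d\ge4.
\end{array}
\]
Here is the main theorem of \cite{mc} (Theorems 2.1 and 4.10 there), with almost
sure convergence added.

\begin{theorem}\label{thmmain}
Let $d\ge1$, $\gamma>0$ and $Q(x)=\gamma|x|^2$. Almost surely, $L_n$ converges
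weakly to $\mu_d$. In particular, for every bounded continuous $\phi$ on $\R^d$,
\[
\lim_{n\to\infty}\E\Big[\frac1n\tr\phi\Big(\frac{X_n}{\sqrt n}\Big)\Big]
=\int\phi\,d\mu_d .
\]
\end{theorem}

Taking $\phi$ to depend on one coordinate gives the limit law of a single matrix
in the tuple \cite[Cor.~4.11]{mc}. The proof also gives a rate of convergence
(Remark~\ref{remrate}).

For other values of $\alpha$ the limit is described implicitly, as the
equilibrium measure $\mu^Q$ defined in Subsection~\ref{subeq}. Granted that
$\mu^Q$ exists and has compact support, one more paragraph recovers
\cite[Thm.~4.8]{mc}.

\begin{theorem}\label{thmgen}
Let $d\ge1$, $\alpha,\gamma>0$ and $Q(x)=\gamma|x|^\alpha$. Almost surely, $L_n$
converges weakly to $\mu^Q$. In particular
$\E\int\phi\,dL_n\to\int\phi\,d\mu^Q$ for every bounded continuous $\phi$.
\end{theorem}

\section{Known results}\label{secknown}

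\subsection{Equilibrium measures}\label{subeq}

Let $g(x)=-\log|x|$. Among probability measures on $\R^d$, the energy
\[
I(\mu)=\iint\Big[g(x-y)+\tfrac12Q(x)+\tfrac12Q(y)\Big]\,d\mu(x)\,d\mu(y)
\]
has a unique minimizer $\mu^Q$, and $\mu^Q$ has compact support and finite
energy \cite[Thm.~4.4.14]{bhs}. We use this only for Theorem~\ref{thmgen}.

For $\alpha=2$ the minimizer is classical when $d\le2$, and is determined in
\cite{csw22,csw23} when $d\ge3$. See \cite{cs23,fm,cmsvw} for other proofs of
some or all of these cases, and for other kernels and fields. The measures
$\mu_d$ and the Jacobian $\Delta$ had appeared earlier in physics. In particular
Filev and O'Connor \cite{fo} found $\mu_d$ by a saddle point analysis, lifting
the semicircle law when $d\le4$. Averaging over projections was used by Carrillo
and Shu \cite{cs24} to verify variational inequalities; see also
\cite[Remark~4.2]{shu}. Our treatment of $d=2,3$ is an instance of these ideas,
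and our calculation for $d=1$ is the classical Chebyshev expansion of the
logarithm. Formula \eqref{eqder} below is equivalent to one in
\cite[Lemma~3.3]{csw23}, where the expectation is written as a hypergeometric
function. We have not seen its sign deduced from Newton's theorem.

\subsection{Convergence of log gases}

Besides \cite{jo,mc}, general limit theorems for such particle systems are
proved by Kiessling and Spohn \cite{ks} and by Chafa\"\i, Gozlan and Zitt
\cite{cgz}. Our argument is closer to the concentration inequalities of Ma\"\i da
and Maurel-Segala \cite{mms} on the line, and of Chafa\"\i, Hardy and Ma\"\i da
\cite{chm} for Coulomb gases. Those papers smooth the empirical measure. We
instead replace the kernel by a smaller nonsingular one, a familiar way to bound
discrete energies from below (see e.g.\ \cite{wa}). Expanding the energy around
the limit is the splitting of Sandier and Serfaty \cite{ss}. The Gaussian
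representation of the logarithm is used in \cite{bg}, and the lower bound on the
normalizing constant by Jensen's inequality is as in \cite{jo,mc}.

\subsection{Two classical formulas}

The \emph{area formula} \cite[3.2.5 and 3.2.46]{fe} says that if $\Phi$ is a
smooth map from an $N$-dimensional Riemannian manifold into a Euclidean space,
with Jacobian $J=\sqrt{\det(d\Phi^{t}d\Phi)}$, then for every Borel $f\ge0$,
\begin{equation}\label{eqarea}
\int (f\circ\Phi)\,J\,d\mathrm{vol}=\int f(X)\,\#\Phi^{-1}(X)\,d\mathcal H^N(X).
\end{equation}
\emph{Newton's theorem} \cite[Thm.~9.7]{ll} says that if $d\ge3$ and $Y$ is
uniform on the unit sphere of $\R^d$, then
\begin{equation}\label{eqnewton}
\E|x-Y|^{2-d}=\min(1,|x|^{2-d}),\qquad |x|\ne1 .
\end{equation}

\section{Random commuting Hermitian matrices}

\subsection{Ginibre formula}

\begin{proof}[Proof of Theorem~\ref{thmgin}]
The tangent space of $\un/\T^n$ at the identity coset consists of the
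skew-Hermitian matrices $S$ with zero diagonal, and their Frobenius norm defines
an invariant Riemannian metric. The map
\[
\Phi:(\un/\T^n)\times(\R^d)^n\to\com,\qquad \Phi([U],\lambda)=UD_\lambda U^*,
\]
is smooth and onto, and its domain has dimension $N$. At $U=1$ its derivative
sends $(S,a)$ to $[S,D_\lambda]+D_a$, and
\[
\big\|[S,D_\lambda]+D_a\big\|_F^2
=\sum_{i\ne j}|\lambda_i-\lambda_j|^2|S_{ij}|^2+|a|^2 .
\]
Thus for each $i<j$ the two real coordinates of $S_{ij}$ are stretched by
$|\lambda_i-\lambda_j|$, and $J=\Delta(\lambda)$. By unitary invariance this
holds at every $U$.

Over the tuples with a repeated joint eigenvalue we have $J=0$, so by
\eqref{eqarea} these tuples form an $\mathcal H^N$-null set. Every other tuple
has $n!$ preimages, one for each ordering of its eigenvalues. Hence for
unitarily invariant Borel $f\ge0$,
\[
\int_{\com}f\,d\mathcal H^N
=\frac{\beta_n}{n!}\int_{(\R^d)^n}f(D_\lambda)\,\Delta(\lambda)\,d\lambda .
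\]
In particular $\mathcal H^N$ is nonzero and locally finite on $\com$, which
therefore has dimension $N$. Now take $f$ to be $w$ times a symmetric function
of the eigenvalues.
\end{proof}

It follows that the rescaled eigenvalues $y=(y_1,\dots,y_n)$ of $X_n$ have
density $e^{-H_n}/Z_n$, where
\[
H_n(y)=\sum_{i\ne j}g(y_i-y_j)+n\sum_iQ(y_i),\qquad Z_n=\int e^{-H_n(y)}dy .
\]

\subsection{Density of eigenvalues}

The kernels $g_n(x)=-\frac12\log(|x|^2+n^{-2})$ are continuous and increase to
$g$, and $g_n(0)=\log n$. For compactly supported finite real measures on
$\R^d$, put
\[
\ip\sigma\tau_n=\iint g_n(x-y)\,d\sigma(x)\,d\tau(y),\qquad
\|\sigma\|^2=\int|\hat\sigma(\xi)|^2e^{-|\xi|^2}d\xi,
\]
where $\hat\sigma(\xi)=\int e^{i\xi\cdot x}d\sigma(x)$. For positive measures,
$\ip\sigma\tau$ is defined in the same way with the kernel $g$.

\begin{lemma}\label{lempos}
Let all measures be compactly supported.
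\begin{enumerate}
\item[(a)] If $\sigma(\R^d)=0$, then $\ip\sigma\sigma_n\ge\kappa\|\sigma\|^2$ for
all $n\ge1$, where $\kappa>0$ depends only on $d$.
\item[(b)] If $\mu$ and $\tau$ are probability measures, then
$\ip{\mu*\tau}{\mu*\tau}\le\ip\mu\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a>0$ we have $-\log a=\int_0^\infty(e^{-at}-e^{-t})\,dt/t$. The integrand
does not change sign, so Fubini's theorem applies and gives
\[
\ip\sigma\sigma_n=\int_0^\infty
\Big(e^{-t/n^2}G_t(\sigma)-e^{-t}\sigma(\R^d)^2\Big)\frac{dt}{2t},
\]
where
\[
G_t(\sigma)=\iint e^{-t|x-y|^2}d\sigma(x)\,d\sigma(y)
=(4\pi t)^{-d/2}\int|\hat\sigma(\xi)|^2e^{-|\xi|^2/(4t)}d\xi\ \ge0 .
\]
For (a), keep only the range $1\le t\le2$. For (b), note that
$G_t(\mu*\tau)\le G_t(\mu)$ because $|\hat\tau|\le1$, and let $n\to\infty$.
\end{proof}

\begin{proposition}\label{prconv}
Let $\mu$ be a compactly supported probability measure, and suppose that for
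some $c\in\R$,
\begin{equation}\label{eqfr}
Q+2g*\mu\ge c\ \text{ on }\R^d,\quad\text{with equality $\mu$-almost everywhere.}
\end{equation}
Then almost surely $L_n$ converges weakly to $\mu$.
\end{proposition}

\begin{proof}
Integrating \eqref{eqfr} against $\mu$ shows that $\ip\mu\mu$ is finite and
$c-\ip\mu\mu=I(\mu)$. Put
\[
W_n=Q+2g_n*\mu-c,\qquad \eta_n=\sup_{\R^d}\,\max(-W_n,0).
\]
Since $W_1(x)\ge Q(x)-2\log(1+|x|)-C$, the function $e^{-W_1}$ is integrable and
the set $\{W_1\le0\}$ is compact. The continuous functions $\max(-W_n,0)$ vanish
off this set and decrease to $0$, by \eqref{eqfr}. So $\eta_n\to0$ by Dini's
theorem.

We bound $H_n$ from below by replacing $g$ with $g_n$ and completing the square:
\begin{align}
H_n(y)+n\log n
&\ \ge\ n^2\Big(\ip{L_n}{L_n}_n+\int Q\,dL_n\Big)\notag\\
&\ =\ n^2\Big(\ip{L_n-\mu}{L_n-\mu}_n+c-\ip\mu\mu_n\Big)+n\sum_iW_n(y_i)\notag\\
&\ \ge\ n^2\Big(\kappa\|L_n-\mu\|^2+I(\mu)-\eta_n\Big)+\sum_iW_1(y_i).
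\label{eqH}
\end{align}
The last line uses Lemma~\ref{lempos}(a), $\ip\mu\mu_n\le\ip\mu\mu$, and
$nW_n\ge W_1-n\eta_n$.

To bound $Z_n$ from below, let $\nu_n$ be the convolution of $\mu$ with the
uniform distribution on $[0,1/n]^d$. Its density is at most $n^d$, and
$\varepsilon_n=\int Q\,d(\nu_n-\mu)$ tends to $0$. By Jensen's inequality and
Lemma~\ref{lempos}(b),
\begin{align}
\log Z_n+dn\log n\ \ge\ \log\int e^{-H_n}d\nu_n^{\otimes n}
&\ \ge\ -n(n-1)\ip{\nu_n}{\nu_n}-n^2\int Q\,d\nu_n\notag\\
&\ \ge\ -n^2\big(I(\mu)+\varepsilon_n\big)+n\ip\mu\mu .\label{eqZ}
\end{align}
Insert \eqref{eqH} and \eqref{eqZ} into the density $e^{-H_n}/Z_n$. The terms
$n^2I(\mu)$ cancel, and since $e^{-W_1}$ is integrable we get
\begin{equation}\label{eqexp}
\log\E\,e^{\kappa n^2\|L_n-\mu\|^2}
\ \le\ n^2(\eta_n+\varepsilon_n)+(d+1)\,n\log n+Cn\ =\ o(n^2).
\end{equation}

By Markov's inequality and the Borel--Cantelli lemma, $\|L_n-\mu\|\to0$ almost
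surely. On this event, Fourier inversion and the Cauchy--Schwarz inequality give
$\int\phi\,dL_n\to\int\phi\,d\mu$ for every Schwartz function $\phi$ with
compactly supported Fourier transform. These functions are dense in
$C_0(\R^d)$, and $L_n$ and $\mu$ are probability measures, so $L_n\to\mu$
weakly.
\end{proof}

\subsection{Gaussian case}

It remains to check \eqref{eqfr} for $\mu_d$. Recall that $\mu_d$ is the law of
$RY$ and that $k=\min(d,4)$.

\begin{lemma}\label{lempot}
The function
\[
F_d(x)=\frac{|x|^2}{k}-\E\log|x-Y|,\qquad x\in\R^d,
\]
has a finite minimum, and attains it at every point of the support of $Y$.
\end{lemma}

\begin{proof}
\textbf{Case $d\ge4$.} Here $Y$ is uniform on the unit sphere and $F_d$ is
radial. Fix a unit vector $v$ and put $f(r)=F_d(rv)$ for $r\ge0$. We have
$1-(v\cdot Y)^2\le|rv-Y|^2\le(1+r)^2$, and $v\cdot Y$ has a bounded density, so
$f$ is finite and continuous by dominated convergence. For $r\ne0,1$,
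\[
\frac{d}{dr}\log|rv-Y|=\frac{r-v\cdot Y}{|rv-Y|^2}
=\frac1{2r}\Big(1+\frac{r^2-1}{|rv-Y|^2}\Big),
\]
and therefore
\begin{equation}\label{eqder}
f'(r)=\frac{r^2-1}{2r}\Big(1-\E|rv-Y|^{-2}\Big).
\end{equation}
Since $d-2\ge2$, Jensen's inequality and Newton's theorem \eqref{eqnewton} give
\[
\E|rv-Y|^{-2}\le\big(\E|rv-Y|^{2-d}\big)^{2/(d-2)}\le1 .
\]
So $f'\le0$ on $(0,1)$ and $f'\ge0$ on $(1,\infty)$, and $f$ is smallest at
$r=1$.

\smallskip
\textbf{Case $d=1$.} Here $Y$ is semicircular, so $Y=\cos s$ where $s$ has
density $(1-\cos2s)/\pi$ on $[0,\pi]$. Write $x=\frac12(z+z^{-1})$, with $|z|=1$
if $|x|\le1$, and with $z=\pm e^{-u}$, $u>0$, otherwise. From
$2z(x-\cos s)=(1-ze^{is})(1-ze^{-is})$ we get, in $L^2[0,\pi]$,
\[
\log|x-\cos s|=-\log|2z|-2\sum_{j\ge1}\frac{\operatorname{Re}z^j}{j}\cos js .
\]
Only the term $j=2$ of the series has nonzero expectation, so
$\E\log|x-Y|=-\log|2z|+\frac12\operatorname{Re}z^2$. Hence
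\[
F_1(x)-\tfrac12-\log2=\log|z|+\tfrac14\operatorname{Re}(z^{-2}-z^2).
\]
This is $0$ if $|x|\le1$, and is $\frac12\sinh2u-u>0$ otherwise.

\smallskip
\textbf{Case $d=2,3$.} For every unit vector $\theta\in\R^d$, the variable
$\theta\cdot Y$ is one coordinate of a uniform point on $S^3$, so it has the law
considered in the case $d=1$. Let $d\theta$ be normalized measure on $S^{d-1}$.
By rotation invariance,
\[
\int(\theta\cdot x)^2\,d\theta=\frac{|x|^2}{d},\qquad
\int\log|\theta\cdot x|\,d\theta=\log|x|+b
\]
for a finite constant $b$. Apply the second identity to $x-Y$ and take
expectations. The logarithms are bounded above, so we may exchange the
integrals, and
\[
F_d(x)=b+\int F_1(\theta\cdot x)\,d\theta\ \ge\ b+\min F_1 .
\]
Equality holds when $|x|\le1$, because then $|\theta\cdot x|\le1$ for every
$\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmmain}]
Since $\gamma R^2=2/k$, we have
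\[
(Q+2g*\mu_d)(Rx)=2F_d(x)-2\log R .
\]
By Lemma~\ref{lempot}, $\mu_d$ satisfies \eqref{eqfr}.
Proposition~\ref{prconv} gives the almost sure convergence, and bounded
convergence gives the limit of the expectations.
\end{proof}

\begin{remark}\label{remrate}
In the Gaussian case $\E\|L_n-\mu_d\|^2=O(n^{-1}\log n)$, with a constant
depending on $d$ and $\gamma$. Indeed, under $\mu_d$ the first coordinate has a
density bounded by some $B$, so
\[
\eta_n\le\sup\,2(g-g_n)*\mu_d
\le B\int_\R\log\Big(1+\frac1{n^2t^2}\Big)dt=\frac{2\pi B}{n}.
\]
Also $\varepsilon_n=O(1/n)$. Now apply Jensen's inequality to \eqref{eqexp}.
\end{remark}

\subsection{Other powers}

\begin{proof}[Proof of Theorem~\ref{thmgen}]
By Proposition~\ref{prconv} it suffices to check \eqref{eqfr} for $\mu=\mu^Q$.
This is Frostman's condition, and we recall the standard argument. Put
$W=Q+2g*\mu-c$, with $c$ chosen so that $\int W\,d\mu=0$. Then we need only show
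that $W(x)\ge0$ for every $x$. We may assume that $W(x)<\infty$, and so
$\mu(\{x\})=0$.

Let $\tau_r$ be uniform on the ball $B(x,r)$. The right derivative of
$I((1-t)\mu+t\tau_r)$ at $t=0$ is $\int W\,d\tau_r$, and it is nonnegative since
$\mu$ is a minimizer. Let $h(s)$ be the mean of $g$ over a ball of radius $s$
centered at a unit vector. By scaling, the mean of $g$ over $B(z,r)$ is
$g(z)+h(r/|z|)$ for $z\ne0$. Thus
\[
0\le\int W\,d\tau_r
=W(x)+\int\big(Q-Q(x)\big)\,d\tau_r+2\int h\Big(\frac r{|x-y|}\Big)d\mu(y).
\]
The function $h$ is continuous, with limit $0$ at $0$ and $-\infty$ at $\infty$,
so it is bounded above. Letting $r\to0$ and using Fatou's lemma gives
$W(x)\ge0$.
\end{proof}

Comparing Theorems~\ref{thmmain} and~\ref{thmgen} shows that $\mu^Q=\mu_d$ when
$\alpha=2$. This is the result from potential theory that is quoted in
\cite[Thm.~3.1]{mc}.

\section{Notation}

\begin{tabular}{@{}ll}
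$\com$ & commuting $d$-tuples of Hermitian $n$-by-$n$ matrices\\
$D_\lambda$ & the diagonal tuple with joint eigenvalues $\lambda$\\
$g$, $g_n$ & $-\log|x|$ and $-\frac12\log(|x|^2+n^{-2})$\\
$\ip\cdot\cdot$, $\ip\cdot\cdot_n$ & the bilinear forms with kernels $g$ and $g_n$\\
$I$, $\mu^Q$ & the energy in the field $Q(x)=\gamma|x|^\alpha$, and its minimizer\\
$L_n$ & the empirical measure of the joint eigenvalues of $n^{-1/\alpha}X_n$\\
$Y$ & the first $d$ coordinates of a uniform unit vector in $\R^{\max(d,4)}$\\
$\mu_d$ & the law of $RY$, where $R^2=2/(k\gamma)$ and $k=\min(d,4)$
\end{tabular}

\end{document}
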